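# On the Space-Filling Rate of Random Subset Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subset sums of a sequence of independent Gaussian vectors are dense in $\mathbb R^d$. We ask how fast they approach the worst target, which may be chosen with knowledge of the whole sequence. Fix $d$ and a norm, and let $\Delta_n(z)$ be the distance from $z$ to the subset sums of the first $n$ vectors. We prove that, almost surely,
$$\max_{z\in\mathbb R^d}\ \liminf_{n\to\infty}\ 2^{n/d}n^{-1/2}\Delta_n(z)=\kappa$$
for an explicit constant $\kappa$. We also find the second-order term: every target satisfies $\Delta_n(z)<\kappa(1+b/\ln\ln n)\sqrt n\,2^{-n/d}$ infinitely often if $b>d/4$, and some targets do not if $b<d/4$. For $0\le c\le\kappa$, the targets whose lower limit is at least $c$ form a set of Hausdorff dimension $d(1-(c/\kappa)^d)$. The results hold for every centred law with identity covariance, a finite fourth moment and a bounded density of bounded variation.

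## 1 Introduction

The *Random Subset Sum Problem* concerns the approximation of a target $z$ by the sums $X_S=\sum_{i\in S}X_i$, where $X_1,\dots,X_n$ are independent and $S\subseteq[n]$. Its basic result says that one sample serves all targets, with exponentially small error.

**Theorem 1** (Lueker [20]). *There is $c>0$ such that, if the $X_i$ are uniform on $[-1,1]$, then with probability tending to one every $z\in[-1,1]$ is within $e^{-cn}$ of a subset sum.*

Becchetti et al. [1] proved a version for Gaussian vectors in $\mathbb R^d$. In their last appendix they let the sample grow forever and regard the subset sums as a *nondeterministic random walk*. At time $n$ every particle splits in two, and one copy moves by $X_n$. They observe that this process comes arbitrarily close to every point of space.

We determine the speed at which it does so. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, let $\nu$ be the volume of its unit ball, and set
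$$\Delta_n(z)=\min_{S\subseteq[n]}\|z-X_S\|,\qquad \Theta(z)=\liminf_{n\to\infty}\frac{\Delta_n(z)}{\sqrt n\,2^{-n/d}}.$$
The denominator is the spacing of $2^n$ points in a region of diameter $\sqrt n$. Finding the largest value of $\Theta$ is the counterpart, for subset sums, of Hurwitz's theorem on rational approximation.

Call a law on $\mathbb R^d$ *regular* if it has mean zero, identity covariance, a finite fourth moment, and a bounded density $f$ with $\int|f(x+h)-f(x)|\,dx=O(|h|)$. The standard normal law and the uniform law on $[-\sqrt3,\sqrt3]^d$ are regular.

**Theorem 2** (Main Theorem). *Fix $d\ge1$, let $X_1,X_2,\dots$ be i.i.d. with a regular law, and put*
$$\kappa=\sqrt{\frac\pi2}\left(\frac{\ln4}{\nu}\right)^{1/d}.$$
*Almost surely, the following hold.*

1. *$\max_{z\in\mathbb R^d}\Theta(z)=\kappa$.*
2. *For every $c\in[0,\kappa]$, the set $\{z:\Theta(z)\ge c\}$ has Hausdorff dimension $d\,(1-(c/\kappa)^d)$.*
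3. *If $b>d/4$, every $z\in\mathbb R^d$ satisfies*
$$\Delta_n(z)<\kappa\Big(1+\frac b{\ln\ln n}\Big)\sqrt n\,2^{-n/d}$$
*for infinitely many $n$. If $b<d/4$, uncountably many $z\in[0,1]^d$ satisfy it only finitely often.*

For the Gaussian vectors and maximum norm of [1], $\kappa=\sqrt{\pi/8}\,(\ln4)^{1/d}$. For Lueker's uniform variables, rescaling gives
$$\max_{z\in\mathbb R}\ \liminf_{n\to\infty}\frac{2^n\Delta_n(z)}{\sqrt n}=\sqrt{\pi/6}\,\ln2=0.5015\ldots$$

The quantifiers differ from those of Theorem 1. The upper bounds hold along a sequence of times that depends on the target, while the lower bounds hold at all large times. The dimension is fixed throughout.

**Organisation of the paper.** Section 2 reviews earlier work and Section 3 outlines the argument. Section 4 sets up notation and two basic estimates. Section 5 proves Theorem 2 through a criterion for more general error sequences. Section 6 treats typical targets, and Section 7 states what remains open. Standard tools and three auxiliary proofs are in the appendices.

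## 2 Related work

For a single target, the scale $\sqrt n\,2^{-n}$ was identified in number partitioning by Karmarkar, Karp, Lueker and Odlyzko [18]. Local Poisson limits were proved in [5, 6], and Costello [9] found the law of the smallest signed sum of Gaussian vectors in fixed dimension. These results concern a location fixed in advance.

For all targets in a cube, Becchetti et al. [1] need $O(d^3\log\frac1\varepsilon\,(\log\frac1\varepsilon+\log d))$ vectors. Borst, Dadush and Mikulincer [7] obtain error $\exp(-n/\mathrm{poly}(d))$ on a ball, for log-concave laws. Like Theorem 1, these bounds do not identify the exponential rate. To our knowledge, the worst target for the whole sequence has not been studied, even for $d=1$.

With independent centres, the question is Dvoretzky's covering problem [10], solved on the circle by Shepp [22]. We use the martingale method developed for it by Billard [2] and Kahane [17]. Dependent centres have been considered for dynamical orbits [13] and, recently, for arithmetic sequences [15].

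Subset sums differ from independent points at the critical constant. If step $n$ places $2^{n-1}$ independent arcs of equal length and total length $\ln2$, Shepp's criterion says that every point of the circle is covered infinitely often. This corresponds to $b=0$ in Theorem 2, where exceptional targets still exist.

Several auxiliary ideas are borrowed. The potential in Lemma 5 is the one used for linear hashing in [16], in the tradition of Erdős and Rényi [12]. The count of dependent $0/1$ vectors in Lemma 8 is in the style of Odlyzko [21]. Lemma 7 is a double count of complete bipartite graphs, familiar from quasirandomness. High moments of an autocorrelation serve as a measure of pseudorandomness in [19]. Lemma 11 is a law of the iterated logarithm of Chung's type [8].

## 3 Overview of the analysis

### 3.1 Where the difficulty lies

This section is informal. Put $W_n=X_1+\dots+X_n$. The $2^{n-1}$ sums created at step $n$ form a roughly Gaussian cloud centred near $W_n/2$. The mean number of them within $\kappa\sqrt n\,2^{-n/d}$ of a bounded target is about $e^{-|W_n|^2/2n}\ln2$.

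If these counts were independent and Poisson, a target would avoid them up to time $n$ with probability about
$$\exp\Big(-\ln2\sum_{j\le n}e^{-|W_j|^2/2j}\Big).$$
There are about $2^n$ distinguishable targets. The outcome therefore depends on how long the walk $W$ can stay near the origin, which explains the iterated logarithm.

However, each step has only one new random vector, and some correlations never decay. If $S\not\ni1$ approximates $z$, then $S\cup\{1\}$ approximates $z+X_1$ equally well. Near the threshold a target survives with probability about $2^{-n}$, so we need the set of correlated differences to have volume essentially $2^{-n}$. A variance computation gives only about $(3/4)^n$, because the cube $\{0,1\}^n$ contains $6^n$ parallelograms.

### 3.2 The approach

We bound a moment of order $\log n$ of the autocorrelation of the subset sums, adding one vector at a time (Lemma 6). A deterministic inequality transfers this bound to correlations of higher order without weakening the factor $2^{-n}$ (Lemma 7).

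Inclusion–exclusion over the last $\ln^3n$ vectors then shows that the uncovered set is almost independent of its translate by $t$, for all $t\in[-1,1]^d$ outside a set of volume $2^{-n}e^{\ln^6n}$ (Lemma 8). This suffices to construct a measure on the surviving targets.

## 4 Preliminaries

**Notation.** The $X_i$ have a regular law, and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for $L^q$ norms of functions. *Eventually* means almost surely for all sufficiently large $n$. Constants $C,c>0$ may depend on $d$, the norm, the law and the number $A$ below. Estimates are stated for large $n$.

**Definition 3.** Given radii $\varepsilon_n>0$, put
$$a_n=2^{n-1}\Big(\frac2{\pi n}\Big)^{d/2}\nu\varepsilon_n^d,\qquad \Lambda_n=\sum_{j\le n}a_j\,e^{-|W_j|^2/2j}.$$
The radii are *admissible* if $A^{-1}n^{-2}\le a_n\le A$ for some $A$ and all $n$. A target $z$ is *hit at step $n$* if $\|z-X_S\|<\varepsilon_n$ for some $S$ with $\max S=n$. The set of targets hit only finitely often is denoted by $\mathcal E$.

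Fix admissible radii. When studying step $n$, we use the parameters
$$v=\nu\varepsilon_n^d,\qquad \tau=e^{-c_0n},\qquad L=\lceil\ln^3n\rceil,\qquad p=n-1-L,\qquad \rho=2^pv,$$
where $c_0>0$ is a small constant. Both $2^nv$ and $2^L\rho$ lie in $[n^{-2},n^d]$.

For $j<n$, let
$$r_j(x)=\#\{S\subseteq[j]:\|x-X_S\|<\varepsilon_n\}.$$
Let $\tilde r_j=r_j*\varphi_\tau$, where $\varphi_\tau$ is the density of $\mathcal N(0,\tau^2I_d)$, and let $g_j=r_j-\tilde r_j$. Finally, write $N_n=r_{n-1}$ and $\lambda_n=\tilde r_{n-1}$. A target $z$ is hit at step $n$ exactly when $N_n(z-X_n)>0$.

The next two lemmas are proved in Appendix B.

**Lemma 4.** *If $c_0$ is small enough, then eventually $\tilde r_p$ and $\lambda_n$ are $1$-Lipschitz, $\tilde r_p\le\rho/2$, and, uniformly in $x$,*
$$\lambda_n(x)=a_n\big(e^{-|W_{n-1}-2x|^2/2n}+O(n^{-1/4})\big).$$

The fourth moment gives $\max_{i\le n}|X_i|\le n^{1/4}$ eventually, and $y\mapsto e^{-|y|^2/2n}$ is $n^{-1/2}$-Lipschitz. Hence, eventually and uniformly for $|z|\le n^{1/4}$,
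$$\lambda_n(z-X_n)=a_ne^{-|W_n|^2/2n}+O(n^{-1/4}).\tag{1}$$

**Lemma 5.** *Eventually, $\int(r_p-1)_+\le2n^3\rho^2$ and $r_p\le N_n\le M$, where $M=n^{d+6}$.*

## 5 Proof of the main result

We begin with the autocorrelation. Let $m$ be the least even integer with $m\ge\log_2n$.

**Lemma 6.** *Let $\Gamma(t)=\int g_p(x)g_p(x+t)\,dx$. Eventually, $\int\Gamma^m\le2^{-n}$.*

*Proof.* Put $D_j(t)=(2^jv)^{-1}\int g_j(x)g_j(x+t)\,dx$. Since $g_{j+1}=g_j+g_j(\cdot-X_{j+1})$,
$$D_{j+1}(t)=D_j(t)+\tfrac12D_j(t+X_{j+1})+\tfrac12D_j(t-X_{j+1}).\tag{2}$$
We have $\|g_0\|_2^2\le v$ by Plancherel, and $\|g_0\|_1\le2v$. Thus $|D_0|\le1$ and $\|D_0\|_1\le4v$. Also $0\le\widehat D_0(\xi)\le v\tau^4|\xi|^4$.

By (2), $\widehat D_j(\xi)=\widehat D_0(\xi)\prod_{i\le j}(1+\cos\xi\cdot X_i)$. The Riemann–Lebesgue lemma gives $\mathbb E(1+\cos\xi\cdot X_1)^2\to3/2$ as $|\xi|\to\infty$. Splitting the frequencies at a large constant, we obtain
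$$\mathbb E\|D_j\|_2^2\le4v\,(7/4)^n+C4^nv^2\tau^8\le e^{-cn}.$$
So there is $c_1>0$ such that, eventually, $\|D_j\|_2\le\eta:=e^{-c_1n}$ for all $j\le p$.

For real numbers $y_1,y_2,y_3$,
$$\big(y_1+\tfrac12y_2+\tfrac12y_3\big)^m\le y_1^m+2^{-m}(y_2^m+y_3^m)+2^m\sum_{i\ne i'}|y_i|^{m-1}|y_{i'}|.$$
Indeed, the coefficients of the expansion sum to $2^m$, and each mixed monomial is at most the largest $|y_i|$ to the power $m-1$ times the second largest.

Apply this to (2) and integrate in $t$. In each mixed term the two arguments differ by $\pm X_{j+1}$ or $\pm2X_{j+1}$, whose densities are in $L^2$. By Cauchy–Schwarz, the conditional expectation of such a term is at most $C\|D_j\|_2\int|D_j|^{m-1}$. Moreover,
$$|D_j|^{m-1}\le\eta^{-1/2}D_j^m+\eta^{(m-3)/2}D_j^2.$$
We have $n\le2^m\le4n$, and $\eta^{m/2}$ decays faster than any exponential. Therefore, on the event $\|D_j\|_2\le\eta$,
$$\mathbb E\Big[\int D_{j+1}^m\,\Big|\,\mathcal F_j\Big]\le\Big(1+\frac3n\Big)\int D_j^m+v.$$
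Iterating from $\int D_0^m\le4v$ gives
$$\mathbb E\Big[\int D_p^m;\ \max_{j<p}\|D_j\|_2\le\eta\Big]\le Cnv.$$
By Markov's inequality and Borel–Cantelli, $\int D_p^m\le n^4v$ eventually. The claim follows because $\Gamma=\rho D_p$ and $\rho\le n^d2^{-L}$. ∎

The next inequality allows an arbitrary bounded factor inside the correlation.

**Lemma 7.** *Let $g$ be bounded and integrable, with autocorrelation $\Gamma$. Let $\Phi$ be bounded and supported on a set of volume at most one. For even $m$,*
$$\iint\Big(\int\Phi(x)g(x-y)g(x-y')\,dx\Big)^m dy\,dy'\le\|\Phi\|_\infty^m\int\Gamma^m.$$

*Proof.* Put $H(x_1,\dots,x_m)=\int\prod_ig(x_i-y)\,dy$. The left side equals $\int H^2\prod_i\Phi(x_i)$. For each fixed $x_1$,
$$\int H^2\,dx_2\cdots dx_m=\iint g(x_1-y)g(x_1-y')\,\Gamma(y-y')^{m-1}\,dy\,dy'=\int\Gamma^m.$$
Bound $\prod_i|\Phi(x_i)|$ by $\|\Phi\|_\infty^m$ and integrate $x_1$ over the support of $\Phi$. ∎

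We can now prove the central estimate. Let $\mathcal Q_n$ be the partition of $[-n,n]^d$ into cubes of side $n^{-2}$.

**Lemma 8.** *Eventually, every $Q\in\mathcal Q_n$ satisfies*
$$\Big|\int_Q\big(\mathbf 1[N_n(x)=0]-e^{-\lambda_n(x)}\big)\,dx\Big|\le n^{-2}\operatorname{vol}Q.\tag{3}$$
*Let $\mathcal T_n$ be the set of $t\in[-1,1]^d$ for which some $Q\in\mathcal Q_n$ violates*
$$\Big|\int_Q\big(\mathbf 1[N_n(x)=N_n(x+t)=0]-e^{-\lambda_n(x)-\lambda_n(x+t)}\big)\,dx\Big|\le n^{-2}\operatorname{vol}Q.\tag{4}$$
*Eventually, $\operatorname{vol}\mathcal T_n\le2^{-n}e^{\ln^6n}$.*

*Proof.* Call a quantity *negligible* if it is smaller than every fixed negative power of $n$. Drop the index $p$ from $r_p,\tilde r_p,g_p$. Put $k=\lceil\ln n\rceil$ and $\delta=2^{-2kL}$. For $\omega\in\{0,1\}^L$, let $Y_\omega=\sum_i\omega_iX_{p+i}$.

Fix $t$, and set $u=r+r(\cdot+t)$ and $\tilde u=\tilde r+\tilde r(\cdot+t)$. Write $u_\omega(x)=u(x-Y_\omega)$, and define $\tilde u_\omega$ likewise. By Lemmas 4 and 5, eventually $\tilde u\le\rho$ and
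$$\sum_\omega u_\omega=N_n+N_n(\cdot+t)\le2M,\qquad \sum_\omega\tilde u_\omega=\lambda_n+\lambda_n(\cdot+t)\le4A.$$
Omitting $\omega=0$ from these sums changes the integral in (4) by $O(\rho)$, which is negligible. From now on $\omega\ne0$.

*Step 1: independent tuples.* Call $t$ *good* if
$$\Big|\int_Q\prod_{i\le j}u_{\omega_i}-\int_Q\prod_{i\le j}\tilde u_{\omega_i}\Big|\le\delta\tag{5}$$
for every $Q\in\mathcal Q_n$ and all linearly independent vectors $\omega_1,\dots,\omega_j$ with $j\le k$.

Condition on $\mathcal F_p$, and assume the conclusions of Lemmas 4–6 that concern $r$, $\tilde r$ and $\Gamma$. Restrict also to the event that all $Y_\omega$ lie in $[-n,n]^d$, which holds eventually. Expanding $u=\tilde u+g+g(\cdot+t)$ writes the difference in (5) as a sum of fewer than $3^k$ terms, each containing a translate of $g$.

A term with exactly one such factor has the form $\int\Phi(x)g(x-y)\,dx$. Here $\Phi$ is $\mathbf 1_Q$ times at most $k$ functions that are $2$-Lipschitz and bounded by one. Its absolute value is at most
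$$M\|\Phi-\Phi*\varphi_\tau\|_1\le CkM\tau\le3^{-k}\delta.$$

Consider a term with at least two such factors. The joint density of $Y_{\omega_1},\dots,Y_{\omega_j}$ is at most $\|f\|_\infty^j$, since the matrix with rows $\omega_i$ has a nonzero integer minor of order $j$. Apply Lemma 7 to two of the $g$-factors and integrate the other $Y_{\omega_i}$ over $[-n,n]^d$. On the restricted event, the $m$-th moment of the term is at most
$$C^k(2n)^{dk}M^{km}2^{-n}.$$
The term therefore exceeds $3^{-k}\delta$ in absolute value with probability at most $2^{-n}e^{O(\ln^5n)}$.

A union bound over terms, tuples and cubes preserves the form of this estimate. By Fubini, Markov and Borel–Cantelli, the $t\in[-1,1]^d$ that are not good eventually have volume at most $2^{-n}e^{O(\ln^5n)}$. Lemma 6 also gives
$$\operatorname{vol}\{t:\Gamma(t)>\rho^2\}\le\rho^{-2m}2^{-n}\le2^{-n}e^{O(\ln^4n)}.$$
It thus suffices to prove (4) for good $t$ with $\Gamma(t)\le\rho^2$.

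*Step 2: dependent tuples.* Consider $j\le k$ distinct nonzero vectors of rank $h<j$. The $L$ columns of their matrix span an $h$-dimensional subspace of $\mathbb R^j$, for which there are at most $2^{k^2}$ choices. This subspace is parametrised by $h$ of its coordinates. Any other coordinate is a linear form in these, and the form is neither zero nor a single coordinate.

Such a form takes a value in $\{0,1\}$ on at most three quarters of $\{0,1\}^h$. This is clear if it has only one nonzero coefficient. If it has at least two, varying the corresponding two variables produces at least three different values.

Hence there are at most $2^{k^2}(3/4)^L2^{hL}$ such tuples. By (5) applied to a basis, each has $\int_Q\prod_i u_{\omega_i}\le(2M)^k(\rho^h+\delta)$. The same bound holds for $\tilde u$. Their total contribution is at most $(3/4)^Le^{O(\ln^2n)}$.

Let $e_j$ denote the $j$-th elementary symmetric polynomial in variables indexed by $\omega$. The errors in (5) sum to at most $2^{kL}\delta$. We conclude that
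$$\int_Qe_j(u_\omega)-\int_Qe_j(\tilde u_\omega)\quad\text{is negligible, uniformly in }j\le k.\tag{6}$$

*Step 3: inclusion–exclusion.* Put $\bar u_\omega=\min(u_\omega,1)$. For nonnegative integers, $(y+y'-1)_+\le(y-1)_++(y'-1)_++yy'$. Also, since $\tilde r\le\rho/2$ and $\int r=\rho$,
$$\int r(x)r(x+t)\,dx\le\Gamma(t)+\rho^2\le2\rho^2.$$
With Lemma 5, this gives $\int(u-1)_+\le n^4\rho^2$. Consequently
$$0\le\int\big(e_j(u_\omega)-e_j(\bar u_\omega)\big)\le(2M)^k\,2^Ln^4\rho^2,$$
which is negligible. So (6) also holds with $\bar u$ in place of $u$.

For numbers $y_\omega\in[0,1]$, the Bonferroni inequalities give
$$\Big|\prod_\omega(1-y_\omega)-\sum_{j<k}(-1)^je_j(y_\omega)\Big|\le e_k(y_\omega).$$
Apply this to $\bar u$ and to $\tilde u$. The remainder $e_k(\tilde u_\omega)\le(4A)^k/k!$ is negligible, and by (6) so is $\int_Qe_k(\bar u_\omega)$. Finally,
$$\prod_\omega(1-\tilde u_\omega)=e^{-\sum_\omega\tilde u_\omega}+O(\rho).$$
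This proves (4).

For (3), repeat the argument with $u=r$ and $\tilde u=\tilde r$. There is then no parameter $t$, and the failure probability in Step 1 is summable. ∎

**Corollary 9.** *Fix a closed axis-parallel unit cube $K$. For all large $n$ there are an $\mathcal F_n$-measurable function $w_n:K\to[0,C]$ and an event $\mathcal G_n\in\mathcal F_{n-1}$ with the following properties.*

1. *$\mathbb E[w_n(z)\mid\mathcal F_{n-1}]=1$, and $w_n(z)\ge1/2$ if $z$ is not hit at step $n$.*
2. *On $\mathcal G_n$, $w_n(z)=0$ if $z$ is hit at step $n$, and $\ln w_n(z)=\lambda_n(z-X_n)+O(n^{-2})$ otherwise.*
3. *On $\mathcal G_n$, $\operatorname{vol}\mathcal T_n\le2^{-n}e^{\ln^6n}$ and*
$$\mathbb E[w_n(z)w_n(z')\mid\mathcal F_{n-1}]\le1+Cn^{-2}+C\,\mathbf 1[z'-z\in\mathcal T_n].$$
4. *$\mathcal G_n$ holds eventually.*

*Proof.* Let $\mathcal G_n$ be the event that the conclusions of Lemmas 4 and 8 hold at step $n$. On this event $F=\mathbf 1[N_n=0]e^{\lambda_n}$ is bounded. Since $\lambda_n$ is Lipschitz, $F$ has average $1+O(n^{-2})$ on each cube of $\mathcal Q_n$. So does $F\cdot F(\cdot+t)$ for $t\in[-1,1]^d\setminus\mathcal T_n$.

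By regularity, replacing $f(z-\cdot)$ by its averages on these cubes changes it by $O(n^{-2})$ in $L^1$. Its mass outside $[-n,n]^d$ is also $O(n^{-2})$. Therefore $F(z-X_n)$ has conditional mean $1+O(n^{-2})$. The same is true of $F(z-X_n)F(z'-X_n)$ when $z'-z\notin\mathcal T_n$.

Define $w_n(z)=F(z-X_n)/\mathbb E[F(z-X_n)\mid\mathcal F_{n-1}]$ on $\mathcal G_n$, and $w_n=1$ elsewhere. ∎

These weights reduce the covering problem to a question about the ordinary walk $W$.

**Theorem 10.** *For a regular law and admissible radii, the following hold almost surely.*

1. *If $\Lambda_n\ge n\ln2+n^{4/5}$ infinitely often, then $\mathcal E=\emptyset$.*
2. *If $\Lambda_n\le n\ln2-n^{4/5}$ for all large $n$, then $\mathcal E\cap[0,1]^d$ is uncountable and*
$$\dim_{\mathrm H}\mathcal E=d\Big(1-\limsup_{n\to\infty}\frac{\Lambda_n}{n\ln2}\Big).$$

*Proof. Upper bounds.* Fix a unit cube $K$ and a large $n_0$. Let $\mathcal E'$ be the set of points of $K$ hit at no step from $n_0$ on. The set $\mathcal E$ is a countable union of such sets.

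Let $w_j'$ be the weights for the admissible radii $\varepsilon_j'=\frac j{j+1}\varepsilon_j$. This change of radii alters $\Lambda_n$ by $O(\ln n)$. Choose a deterministic net of $K$ with mesh $2^{-n/d}n^{-4}$ and $2^nn^{O(1)}$ points. The mesh is smaller than $\min_{j\le n}(\varepsilon_j-\varepsilon_j')$. So every point of $\mathcal E'$ is within one mesh of a *survivor*, meaning a net point not hit with the smaller radii at steps $n_0,\dots,n$.

At each net point, $\prod_{j=n_0}^nw_j'$ has mean one. Its sum over the net is therefore eventually at most $2^nn^{O(1)}$. By (1) and Corollary 9, its value at each survivor is eventually at least $\exp(\Lambda_n-O(n^{3/4}))$. The number of survivors is thus eventually at most
$$\exp\big(n\ln2-\Lambda_n+O(n^{3/4})\big).$$
In case 1 this is infinitely often less than one, so $\mathcal E'$ is empty. In case 2 it bounds the lower box dimension of $\mathcal E'$, and hence its Hausdorff dimension, by the stated value.

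*Lower bounds.* Let $K=[0,1]^d$, fix a rational $s\in[0,1)$, and consider the event
$$\mathcal H_s=\{\Lambda_n\le(1-s)n\ln2-n^{4/5}\text{ for all large }n\}.$$
It suffices to show that, almost surely on $\mathcal H_s$, the set $\mathcal E\cap K$ is uncountable and has dimension at least $sd$.

Put $\beta_n=2^{-sn}\exp(-n^{4/5}/2)$. Take $n_0$ so large that $2^n\beta_n$ is increasing and exceeds one for $n\ge n_0$. Let $\sigma$ be the first $n\ge n_0$ such that $\mathcal G_n$ fails or $\sup_K\prod_{j=n_0}^{n-1}w_j>2^n\beta_n$. Then $\{\sigma>n\}\in\mathcal F_{n-1}$. Define
$$Z_n=\prod_{j=n_0}^{\min(n,\sigma-1)}w_j,\qquad \mu_n(dz)=Z_n(z)\,dz\quad\text{on }K.$$
The weights are bounded, so $Z_{n-1}\le C2^n\beta_n$ always. The measures $\mu_n$ form a nonnegative martingale, and hence converge weakly, almost surely, to a measure $\mu$.

For a finite partition $\mathcal P$ of $K$, let $U_n=\mathbb E\sum_{Q\in\mathcal P}\mu_n(Q)^2$. On $\{\sigma>n\}$, Corollary 9 gives
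$$\mathbb E[\mu_n(Q)^2\mid\mathcal F_{n-1}]\le(1+Cn^{-2})\mu_{n-1}(Q)^2+C\mu_{n-1}(Q)\,\|Z_{n-1}\|_\infty\operatorname{vol}\mathcal T_n.$$
On the complementary event, $\mu_n=\mu_{n-1}$. Since $\mathbb E\mu_{n-1}(K)=1$,
$$U_n\le(1+Cn^{-2})U_{n-1}+C\beta_ne^{\ln^6n}.\tag{7}$$

For the trivial partition, (7) gives $\sup_n\mathbb E\mu_n(K)^2\le1+O(1/n_0)$. Thus $\mathbb E\mu$ is Lebesgue measure on $K$, and $\Pr[\mu=0]=O(1/n_0)$. In particular, $\mu$ almost surely gives no mass to boundaries of dyadic cubes.

Now partition $K$ into dyadic cubes of volume $2^{-\ell}$, where $\ell\ge n_0$ is a multiple of $d$. The bound on $Z_{\ell-1}$ gives $U_{\ell-1}\le C\beta_\ell$. By (7) and Fatou's lemma,
$$\mathbb E\sum_Q\mu(Q)^2\le C\sum_{j\ge\ell}\beta_je^{\ln^6j}\le C2^{-s\ell}\ell^{-2}.$$
Multiply by $2^{s\ell}$ and sum over $\ell$. It follows that, almost surely, for $\mu$-almost every $z$ the cube containing $z$ has mass $o(2^{-s\ell})$. So $\mu$ has no atoms, and by Billingsley's lemma every Borel set of positive mass has dimension at least $sd$.

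If $\sigma=\infty$, then $\mu$ is carried by $\mathcal E$, because the targets hit at a given step form an open set. By (1) and Corollary 9, almost surely for all large $n_0$ and all $n\ge n_0$,
$$\sup_K\prod_{j=n_0}^{n-1}w_j\le\exp(\Lambda_n+Cn^{3/4}).$$
Hence $\Pr[\mathcal H_s,\ \sigma<\infty]\to0$ as $n_0\to\infty$. Since also $\Pr[\mu=0]\to0$, the proof is complete. ∎

The remaining ingredient is proved in Appendix B.

**Lemma 11.** *Let $J_n=\sum_{j\le n}\big(1-e^{-|W_j|^2/2j}\big)$. Almost surely,*
$$\liminf_{n\to\infty}\frac{\ln\ln n}{n}J_n=\frac{d^2}4.$$

*Proof of Theorem 2.* A target hit at step $n$ has $\Delta_n(z)<\varepsilon_n$. Conversely, suppose that the radii decrease to zero from some point on and that $z$ is not a subset sum. If $\Delta_n(z)<\varepsilon_n$ infinitely often, the approximating sets have $\max S\to\infty$ and $\varepsilon_n\le\varepsilon_{\max S}$. So $z$ is hit infinitely often. For such radii, $\mathcal E$ therefore contains the set of $z$ with $\Delta_n(z)\ge\varepsilon_n$ for all large $n$, and differs from it by a countable set.

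For part 3, take $\varepsilon_n=\kappa(1+b/\ln\ln n)\sqrt n\,2^{-n/d}$ for large $n$. Then $a_n=(1+b/\ln\ln n)^d\ln2$, and
$$\frac{\Lambda_n}{\ln2}=n+(db+o(1))\frac n{\ln\ln n}-(1+o(1))J_n.$$
By Lemma 11,
$$\limsup_{n\to\infty}\frac{\ln\ln n}n\Big(\frac{\Lambda_n}{\ln2}-n\Big)=db-\frac{d^2}4.$$
Theorem 10 gives part 3 for rational $b$, and monotonicity extends it to all $b\ne d/4$. Part 1 follows by taking $b=d$ and $b=0$.

For part 2, take $\varepsilon_n=c\sqrt n\,2^{-n/d}$ with $0<c\le\kappa$, and denote the exceptional set by $\mathcal E_c$. Here $\Lambda_n=(c/\kappa)^d(n-J_n)\ln2$. Lemma 11 and Theorem 10 give
$$\dim_{\mathrm H}\mathcal E_c=d\big(1-(c/\kappa)^d\big).$$
The set $\{\Theta\ge c\}$ contains all but countably many points of $\mathcal E_c$, and lies in $\mathcal E_{c'}$ for every $0<c'<c$. Apply this to rational values of $c/\kappa$ and use monotonicity. ∎

## 6 Application to typical targets

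The same estimates give a law of Khintchine type, with no monotonicity assumption. It implies that $\Theta(z)=0$ for almost every $z$.

**Theorem 12.** *Fix a regular law, a target $z$ and arbitrary radii $\varepsilon_n>0$. The probability that $z$ is hit infinitely often is one if $\sum_n2^nn^{-d/2}\varepsilon_n^d=\infty$, and zero otherwise.*

*Proof.* Suppose first that the radii are admissible. Using (3) as in Corollary 9, eventually
$$\Pr[z\text{ is hit at step }n\mid\mathcal F_{n-1}]=\int f(z-x)\big(1-e^{-\lambda_n(x)}\big)\,dx+O(n^{-2}).$$
Put $\gamma_n=e^{-|W_{n-1}|^2/2n}$. The usual law of the iterated logarithm gives $\gamma_n\ge(\ln n)^{-2}$ eventually. By Lemma 4, the integral is then within constant factors of $a_n\gamma_n$. By the conditional Borel–Cantelli lemma, $z$ is almost surely hit infinitely often exactly when $\sum a_n\gamma_n=\infty$.

This series converges if $\sum a_n$ does. Conversely, suppose it is bounded by a constant on an event $E$ of positive probability. Chebyshev's inequality gives $\inf_n\mathbb E[\gamma_n\mathbf 1_E]>0$, so $\sum a_n<\infty$.

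For general radii with $\sum a_n<\infty$, increase $a_n$ to $\max(a_n,n^{-2})$. If $\sum a_n=\infty$, use $\max(\min(a_n,1),n^{-2})$ instead. By the convergent case, only finitely many hits occur at steps where this value is $n^{-2}$. ∎

## 7 Limits of the analysis

Theorem 2 leaves the case $b=d/4$ undecided. Our argument also does not give the exact asymptotics of the covering radius $\max_{z\in[-1,1]^d}\Delta_n(z)$ at a single time. Following the same route would require an analogue of Lemma 8, with small relative error, for $a_n$ of order $n$. We have proved it only for bounded $a_n$.

## Appendix A. Tools

**Strong approximation** (Einmahl [11]). An i.i.d. sequence in $\mathbb R^d$ with mean zero, identity covariance and finite fourth moment can be coupled with a standard Brownian motion $B$ so that $|W_n-B_n|=O(n^{1/4})$ almost surely.

**De Bruijn's Tauberian theorem** [3, Theorem 4.12.9]. For a nonnegative random variable $I$ and $\alpha>0$, one has $\ln\Pr[I\le\theta]\sim-\alpha/\theta$ as $\theta\to0$ if and only if $\ln\mathbb Ee^{-\beta^2I}\sim-2\sqrt\alpha\,\beta$ as $\beta\to\infty$.

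**Billingsley's lemma** [4, Section 1.4]. Let $\mu$ be a finite measure on $[0,1]^d$, and let $E$ be a Borel set with $\mu(E)>0$. Suppose that, for each $z\in E$, every sufficiently small dyadic cube $Q\ni z$ has $\mu(Q)\le(\operatorname{vol}Q)^s$. Then $\dim_{\mathrm H}E\ge sd$.

**Exponential martingale inequality** (the continuous form of [14]). A continuous local martingale $\mathcal M$ starting at zero satisfies $\Pr[\mathcal M_1\ge x,\ \langle\mathcal M\rangle_1\le y]\le e^{-x^2/2y}$ for $x,y>0$.

## Appendix B. Proofs omitted

### B.1 Proof of Lemma 4

The Fourier transform of $\tilde r_j$ is
$$2^j\,\widehat r_0(\xi)\,e^{-\tau^2|\xi|^2/2}\,e^{\mathrm i\xi\cdot W_j/2}\prod_{i\le j}\cos(\xi\cdot X_i/2).$$
For $j\ge p$, its modulus is at most $2^jv\,\Pi(\xi)$, where
$$\Pi(\xi)=e^{-\tau^2|\xi|^2/2}\prod_{i\le p}|\cos(\xi\cdot X_i/2)|.$$
The law has a density and identity covariance, so
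$$\mathbb E|\cos(\xi\cdot X_1/2)|\le\big(\tfrac12+\tfrac12\mathbb E\cos\xi\cdot X_1\big)^{1/2}\le e^{-c\min(|\xi|^2,1)}.$$
With $\xi_0=n^{-1/2}\ln n$, this gives
$$\mathbb E\int_{|\xi|>\xi_0}(1+|\xi|)\,\Pi(\xi)\,d\xi\le Ce^{-c\ln^2n}+C\tau^{-d-1}e^{-cn}.$$
For small $c_0$, the integral is therefore eventually at most $n^{-d}$. Fourier inversion bounds $\tilde r_p$ by $C\rho(\xi_0^d+n^{-d})=o(\rho)$. It bounds the gradients of $\tilde r_p$ and $\lambda_n$ by $Cn^{d/2}(\xi_0^{d+1}+n^{-d})=o(1)$.

The fourth moment implies that, eventually,
$$\max_{i<n}|X_i|\le n^{1/4},\qquad \sum_{i<n}|X_i|^4\le Cn,\qquad \Big\|\sum_{i<n}X_iX_i^{\mathsf T}-nI_d\Big\|_{\mathrm{op}}\le n^{2/3}.$$
For $|\xi|\le\xi_0$, a Taylor expansion of $\ln\cos$ then gives
$$\widehat\lambda_n(\xi)=2^{n-1}v\,e^{\mathrm i\xi\cdot W_{n-1}/2}\,e^{-n|\xi|^2/8}\big(1+O(n^{-1/4})\big).$$
Thus $\lambda_n/(2^{n-1}v)$ differs from the density of $\mathcal N(W_{n-1}/2,\frac n4I_d)$ by $O(n^{-d/2-1/4})$, uniformly. This is the stated formula. ∎

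### B.2 Proof of Lemma 5

Let $P_j=\int(2^{r_j}-1)$, so that $P_0=v$. Then
$$P_{j+1}=2P_j+\int\big(2^{r_j(x)}-1\big)\big(2^{r_j(x-X_{j+1})}-1\big)\,dx.$$
The last term has conditional mean at most $\|f\|_\infty P_j^2$. By Markov's inequality and Borel–Cantelli, eventually $P_{j+1}\le2P_j+n^3P_j^2$ for all $j<n-1$. Induction gives
$$P_j\le2^jv+2n^3(2^jv)^2\qquad\text{whenever }2^jv\le n^{-4}.$$
The first claim follows because $(r_p-1)_+\le2^{r_p}-1-r_p$ and $\int r_p=\rho$.

For the second claim, apply the same argument with radius $2\varepsilon_n$, up to the largest $j$ with $2^{j+d}v\le n^{-4}$. The corresponding potential is at most one. The enlarged count is at least $\max r_j$ on a ball of volume $v$. Hence $(2^{\max r_j}-1)v\le1$, and $\max r_j\le2n$. Finally,
$$N_n\le2^{n-1-j}\max r_j\le Cn^{5+d/2}\le M.\qquad∎$$

### B.3 Proof of Lemma 11

Put $V(t,x)=1-e^{-|x|^2/2t}$ and $I(T)=\int_0^TV(t,B_t)\,dt$. We have $|\nabla V|\le t^{-1/2}$ and $|\partial_tV|\le1/t$. Strong approximation therefore gives $J_n=I(n)+O(n^{3/4})$ almost surely. By scaling, $I(T)$ has the law of $T\,I(1)$. We first show that
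$$\ln\Pr[I(1)\le\theta]\sim-\frac{d^2}{4\theta}\qquad(\theta\to0).\tag{8}$$

With $y=|x|^2/2t$, differentiation and the inequality $ye^{-y}\le V$ give
$$|\nabla(\sqrt t\,V)|^2=2ye^{-2y}\le2V,$$
$$(\partial_t+\tfrac12\nabla^2)(\sqrt t\,V)=t^{-1/2}\Big(\frac d2(1-V)+\frac V2-2ye^{-y}\Big)\ge t^{-1/2}\Big(\frac d2-CV\Big).$$
Let $\chi(t)=\min(1,(1-t)/\sqrt\theta)$ and $U=\chi\sqrt t\,V$. The function $U$ vanishes at $t=0$ and $t=1$, so Itô's formula yields
$$\mathcal M_1:=-\int_0^1\nabla U\cdot dB=\int_0^1(\partial_t+\tfrac12\nabla^2)U\,dt.$$
On $\{I(1)\le\theta\}$ we have $\int_0^1t^{-1/2}V\le2\sqrt\theta$, since $0\le V\le1$. The term containing $\chi'$ contributes at most $\sqrt\theta$ in absolute value. On this event, therefore, $\mathcal M_1\ge d-C\sqrt\theta$ and $\langle\mathcal M\rangle_1\le2\theta$. The exponential martingale inequality gives the upper bound in (8). Integrating that bound gives
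$$\mathbb Ee^{-\beta^2I(1)}\le e^{-(1-o(1))\beta d}\qquad(\beta\to\infty).$$

For the converse, Itô's formula for $|B_t|^2/(2\sqrt t)$ shows that $\int_0^st^{-1/2}B_t\cdot dB_t\ge-d$ for $s\le1$. The local martingale
$$\exp\Big(-\beta\int_0^st^{-1/2}B_t\cdot dB_t-\beta^2\int_0^s\frac{|B_t|^2}{2t}\,dt\Big)$$
is thus bounded on $[0,1]$ and has mean one. As $V\le|x|^2/2t$, we get $\mathbb Ee^{-\beta^2I(1)}\ge e^{-\beta d}$. De Bruijn's theorem now gives (8).

Put $\phi(T)=d^2T/(4\ln\ln T)$ and fix $\eta\in(0,1)$. Along $T_i=(1+\eta)^i$, the probabilities $\Pr[I(T_i)\le(1-\eta)\phi(T_i)]$ are summable by (8). Since $I$ is increasing, letting $\eta\to0$ gives $\liminf I/\phi\ge1$.

Now take $T_i=i^i$. Let $I_i$ be the functional $I(T_i-T_{i-1})$ of the Brownian motion $B_{T_{i-1}+\cdot}-B_{T_{i-1}}$. These variables are independent. By (8) and the second Borel–Cantelli lemma, $I_i\le(1+\eta)\phi(T_i)$ infinitely often.

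Concavity of $1-e^{-y}$ gives
$$V(t,x+x')\le(1+\eta)V(t,x')+(1+\eta^{-1})\frac{|x|^2}{2t}.$$
Since $V$ decreases in $t$,
$$I(T_i)\le T_{i-1}+(1+\eta)I_i+(1+\eta^{-1})|B_{T_{i-1}}|^2\ln(T_i/T_{i-1}).$$
By the usual law of the iterated logarithm, the first and last terms are $O(T_{i-1}\ln^2i)=o(\phi(T_i))$. Hence $\liminf_iI(T_i)/\phi(T_i)\le(1+\eta)^2$. Letting $\eta\to0$ completes the proof. ∎
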